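\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openquestion}{Open Question}
\newcommand{\MAV}{\mathsf{MAV}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\cp}{\mathrm{cap}}

\begin{document}

\title{Additive Approximation of Minimax Approval Voting:\\ How Much Does Treewidth Alone Buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Wang showed that an optimal $k$-committee under minimax approval voting (MAV) can be found in time $(k+1)^{O(\omega)}p^{O(1)}$, where $p$ is the number of candidates and votes and $\omega\geq 1$ is the treewidth of the incidence graph. We ask how close to the optimum one can get when $k$ is large. Additive error $2\omega-2$ is achievable in polynomial time. We prove that, under the Exponential Time Hypothesis (ETH), no algorithm running in time $f(\omega)p^{O(1)}$ has additive error $o(\omega)$. More precisely, under ETH, error $\ell$ requires time $p^{\Omega(\omega/(\ell+1))}$ whenever $\omega/(\ell+1)$ exceeds an absolute constant, even if the treedepth is at most $\omega^2$. For elections of bounded treedepth and $\ell$ at least a constant times $\sqrt{\omega}$, we give an algorithm with the matching exponent $O(1+\omega/\ell)$. Its analysis uses the recent proof of the Koml\'os conjecture.
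\medskip

\noindent{\bf Keywords:} multiwinner voting, minimax approval voting, treewidth, treedepth, additive approximation, Exponential Time Hypothesis
\end{abstract}

\section{Introduction}
Minimax approval voting (MAV) elects a committee whose largest Hamming distance to a vote is as small as possible~\cite{BKS}. Computing such a committee is NP-hard~\cite{LeGrand}, which has prompted a search for tractable classes of elections. Yang and Wang~\cite{YW} proposed to measure an election by the treewidth~$\omega$ of its incidence graph. For the Chamberlin--Courant rule, they obtained an algorithm that is fixed-parameter tractable (FPT) in~$\omega$. Their algorithm for MAV has to count the elected candidates of every vote in a bag, and its running time contains the factor $(k+1)^{O(\omega)}$, where $k$ is the committee size.

It is natural to hope that these counts need not be exact. If each voter may receive one approved candidate fewer than an optimal score would guarantee, the MAV score rises by at most two. Does this concession remove the dependence on~$k$? If not, how large a concession is needed, and how does the running time fall as the concession grows? To our knowledge, these questions have not been studied. Multiplicative approximation schemes do not answer them, since the optimal score is not bounded in terms of~$\omega$.

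We show that, under ETH, the best additive error of an algorithm that is FPT in~$\omega$ is $\Theta(\omega)$, the same order as in polynomial time. Behind this threshold lies a trade-off. Under ETH, an error of~$\ell$ can divide the exponent of Yang and Wang by no more than $O(\ell+1)$. When the treedepth is bounded and $\ell$ lies between suitable multiples of $\sqrt\omega$ and $\omega$, a saving of this order is attained.

\bigskip

{\it Organization.} Section~\ref{sec-pre} fixes notation, and Section~\ref{sec-related} places our results among earlier ones. Section~\ref{sec-poly} contains the polynomial-time algorithm, Section~\ref{sec-lower} the lower bounds, and Section~\ref{sec-depth} the algorithm for bounded treedepth. Section~\ref{sec-conclusion} lists what remains open.

\section{Preliminaries}
\label{sec-pre}

\subsection{Elections}
An election $(C,V)$ has a nonempty set~$C$ of candidates and a nonempty multiset~$V$ of votes, each a subset of~$C$. Let $p=|C|+|V|$. The Hamming distance between a vote~$v$ and a $k$-committee $W\subseteq C$ is $|v|+k-2|v\cap W|$. The score $\MAV(W)$ is the largest of these distances, and $\OPT$ is the smallest score of a $k$-committee. An algorithm has {\it additive error}~$\ell$ if, given an election and~$k$, it returns a $k$-committee of score at most $\OPT+\ell$.

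For an integer~$d$, the {\it demand} of a vote~$v$ is $b_v=\lceil(|v|+k-d)/2\rceil$. For every integer $s\geq0$,
\begin{equation}
\label{eq-demand}
\MAV(W)\leq d+2s \iff |v\cap W|\geq b_v-s\ \text{ for all } v\in V.
\end{equation}
For $x\in\mathbb{R}^C$ and $U\subseteq C$ we write $x(U)=\sum_{c\in U}x_c$.

\subsection{Graphs}
The {\it incidence graph} joins each vote to the candidates it approves. We denote its treewidth by~$\omega$ and its treedepth by~$\td$. We assume $\omega\geq1$, since otherwise all votes are empty. Tree decompositions are rooted, $B_t$ is the bag of a node~$t$, and $\tp(u)$ is the highest node whose bag contains the vertex~$u$.

We use the following standard facts. First, $\omega<\td$. Second, every path has fewer than $2^{\td}$ vertices. Third, a decomposition of height~$h$ with bags of size at most~$w$ implies $\td\leq w(h+1)$.

\subsection{Parameterized Complexity}
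See~\cite{book} for background. All algorithms are deterministic, and $f$ denotes a computable function that may change between occurrences. By the sparsification lemma~\cite{IPZ}, ETH provides a constant $\delta>0$ such that 3-SAT with at most~$M$ variables and at most $M$ clauses cannot be solved in time $O(2^{\delta M})$.

\section{Related Works and Our Contributions}
\label{sec-related}

\subsection{Exact Algorithms and Hardness}
The parameterized study of MAV began with Misra, Nabeel, and Singh~\cite{MNS}. Our starting point is the treewidth algorithm in~\cite[Theorem~12]{YW}. Later work resolved questions from~\cite{YW} about proportional approval voting parameterized by the score~\cite{Gupta,LS}.

That {\it exact} MAV is hard for treewidth is to be expected, since the related problem {\sc Bounded-Degree Vertex Deletion} is W[1]-hard for treewidth~\cite{BBNU} and even for treedepth~\cite{GKO}. The reduction in~\cite{GKO} starts from a multidimensional subset sum problem, and our basic gadget follows this idea. Our contribution on the hardness side is a recursive construction that opens an arbitrarily large additive gap at a constant cost in treewidth per unit of gap.

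\subsection{Approximation and Rounding}
MAV has a $2$-approximation algorithm~\cite{CKM} and polynomial-time approximation schemes~\cite{BS,CKSS}. Lampis~\cite{Lampis} obtained FPT approximation schemes for problems that are hard for treewidth by storing counts approximately. All these guarantees are multiplicative.

Additive guarantees come from rounding linear programs. Kir\'aly, Lau, and Singh~\cite{KLS} use iterative relaxation to bound the violation of constraints in terms of the number of constraints per element. Grobler et al.~\cite{Grobler} show that the neighborhoods of a graph have hereditary discrepancy less than three times its degeneracy. Combined with standard rounding, their argument already gives additive error $O(\omega)$ for MAV. We borrow their splitting of neighborhoods in Section~\ref{sec-round}. There we also use the proof of the Koml\'os conjecture by Guo, Fang, and Lu~\cite{GFL}, which Karingula and Lovett~\cite{KL} have simplified.

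\subsection{Our Contributions}
Table~\ref{tab} collects the results. Theorem~\ref{thm-poly} sharpens the constant in the $O(\omega)$ bound, so that it is exact on forests. Theorems~\ref{thm-lower} and~\ref{thm-depth} are the main results. The matching algorithm needs bounded treedepth, and we do not know whether it extends to all elections of small treewidth.

\begin{table}[ht]
\centering
\caption{Additive error versus running time for MAV. Our results are in boldface, and $c,\gamma>0$ are absolute constants.}
\label{tab}
\medskip
\small
\begin{tabular}{|l|l|l|}\hline
error & running time & source\\ \hline
$0$ & $(k+1)^{O(\omega)}p^{O(1)}$ & \cite{YW}\\
$2\omega-2$ & $p^{O(1)}$ & {\bf Theorem~\ref{thm-poly}}\\
$\ell\geq c\sqrt\omega$ & $f(\td)\,p^{O(1+\omega/\ell)}$ & {\bf Corollary~\ref{cor-tight}}\\ \hline
$\ell\leq\gamma\omega-1$ & not $f(\td)\,p^{\gamma\omega/(\ell+1)}$, under ETH & {\bf Theorem~\ref{thm-lower}}\\
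$o(\omega)$ & not $f(\td)\,p^{O(1)}$, under ETH & {\bf Corollary~\ref{cor-fpt}}\\
any constant & not $f(\td)\,p^{O(1)}$, unless FPT $=$ W[1] & {\bf Corollary~\ref{cor-w1}}\\ \hline
\end{tabular}
\end{table}

\section{Polynomial Time}
\label{sec-poly}
We apply iterative relaxation. The next lemma supplies a constraint that can be dropped.

\begin{lemma}
\label{lem-matching}
If a nonempty bipartite graph with sides $F$ and $T$ has a perfect matching and treewidth at most~$\omega$, then some vertex of~$T$ has degree at most~$\omega$.
\end{lemma}

\begin{proof}
Take a smallest counterexample and a decomposition of width at most~$\omega$. Choose $v\in T$ such that $t=\tp(v)$ is as deep as possible. Let $X$ consist of the vertices of $F\setminus B_t$ that occur below~$t$, and let $a=|F\cap B_t|\leq\omega$. All neighbors of~$v$ lie in $X\cup B_t$. By the choice of~$v$, all neighbors of~$X$ lie in~$B_t$. Therefore
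\[1\leq\omega+1-a\leq \deg(v)-a\leq|X| \quad\text{and}\quad |N(X)|\leq\omega+1-a.\]
The perfect matching must then pair $X$ with $N(X)$, and $|X|=\omega+1-a$. Deleting $X\cup N(X)$ preserves a perfect matching and the degrees of the remaining vertices of~$T$. By minimality nothing remains. Hence $a=0$ and the graph is $K_{\omega+1,\omega+1}$, whose treewidth exceeds~$\omega$.
\end{proof}

\begin{theorem}
\label{thm-poly}
MAV admits a polynomial-time algorithm with additive error $2\omega-2$. It needs neither~$\omega$ nor a tree decomposition as input.
\end{theorem}

\begin{proof}
Find the least $d\in\{0,\dots,|C|\}$ for which the linear program
\[\min\{x(C): x\in[0,1]^C,\ x(v)\geq b_v\text{ for all }v\in V\}\]
has value at most~$k$. By~\eqref{eq-demand}, $d\leq\OPT$.

Repeat the following step. Compute an optimal vertex~$x$, fix its integral coordinates permanently, and let $F$ be the set of the other coordinates. If $F=\emptyset$, stop. Otherwise, among the tight constraints whose vote~$v$ meets~$F$, delete one that minimizes $|v\cap F|$.

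Since $x$ is a vertex, there are $|F|$ tight vote constraints whose restrictions to~$F$ form a nonsingular matrix. A nonzero term of its determinant is a perfect matching in a subgraph of the incidence graph. By Lemma~\ref{lem-matching}, the deleted vote satisfies $|v\cap F|\leq\omega$. The number $x(v\cap F)$ is an integer smaller than $|v\cap F|$. Thus at least $b_v-\omega+1$ candidates of~$v$ are already fixed to one.

The value of the program never increases. After at most $|V|$ deletions we therefore have a set of at most~$k$ candidates that misses each demand by at most $\omega-1$. We complete it to a $k$-committee and apply~\eqref{eq-demand}.
\end{proof}

\section{Lower Bounds}
\label{sec-lower}
We reduce from the following problem.

\begin{center}
\begin{tabular}{|ll|}\hline
\multicolumn{2}{|l|}{\sc Vector Subset Sum (VSS)}\\ \hline
{\bf Input:} & Vectors $a_1,\dots,a_n,b\in\mathbb{N}_0^\kappa$.\\
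{\bf Question:} & Is there $J\subseteq[n]$ with $\sum_{i\in J}a_i=b$?\\ \hline
\end{tabular}
\end{center}

We may assume $n\geq1$ and $b\leq\sum_i a_i$ in every coordinate. Let $N=n+\sum_i\|a_i\|_1$, and fix an integer $q\geq1$, which will be the gap.

It is convenient to describe the candidates who are not elected. A {\it packing system} consists of a ground set and a multiset of subsets, called {\it rows}, each with a nonnegative integer capacity. The {\it excess} of a row~$r$ under a set~$S$ is $|r\cap S|-\cp(r)$. The incidence graph of a system joins each row to its elements.

\subsection{The Frame}
We first encode VSS in a packing system with additional {\it conflicts}, which are pairs of elements. The encoding tolerates excess in the rows, provided that no conflict is chosen entirely.

Let $L=2q+1$ and $g=2\kappa q+1$. For each $i\in[n]$ and each {\it side} $s\in\{0,1\}$, create a block $A_i^s$ of $L$ elements. For each $u\in[\kappa]$, also create a set $Y_{i,u}^s$ of $g\,a_{i,u}$ elements, called {\it leaves}. Every element of $A_i^s$ is in conflict with every element of $A_i^{1-s}\cup\bigcup_uY_{i,u}^{1-s}$. The rows are as follows.
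\begin{itemize}
\item For each $u$, the row $Y_u^1=\bigcup_iY_{i,u}^1$ has capacity $g\,b_u$.
\item For each $u$, the row $Y_u^0=\bigcup_iY_{i,u}^0$ has capacity $g(\sum_ia_{i,u}-b_u)$.
\item The row of all leaves has capacity $\Lambda=g\sum_i\|a_i\|_1$, the sum of the preceding $2\kappa$ capacities.
\end{itemize}
We call this structure the {\it frame} and put $K_F=nL+\Lambda$.

\begin{lemma}
\label{lem-frame}
For a Yes-instance, the frame has a conflict-free set of $K_F$ elements under which no row has positive excess. For a No-instance, every conflict-free set under which all excesses are at most~$q$ has at most $K_F-q-1$ elements.
\end{lemma}

\begin{proof}
Given a solution~$J$, take the block and the leaves of side~$1$ for $i\in J$, and those of side~$0$ for $i\notin J$.

Now consider a No-instance and a set~$S$ as in the statement. For each~$i$, the set~$S$ meets at most one of $A_i^0$ and $A_i^1$. If it meets neither for some~$i$, then $|S|\leq(n-1)L+\Lambda+q=K_F-q-1$.

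Otherwise let $J=\{i:S\cap A_i^1\neq\emptyset\}$. Then $S$ contains leaves of side~$1$ only for $i\in J$, and leaves of side~$0$ only for $i\notin J$. Some coordinate~$u$ has $\sum_{i\in J}a_{i,u}\neq b_u$, so one of $Y_u^0$ and $Y_u^1$ has excess at most~$-g$. Hence $|S|\leq K_F-g+(2\kappa-1)q=K_F-q-1$.
\end{proof}

\subsection{Amplifying the Excess}
A conflict cannot simply be replaced by a row of capacity one, because an approximate solution may ignore such a row. Instead, we insert the two conflicting elements into all rows of many smaller systems. Choosing both elements then uses up one unit of tolerance in each of those systems. Additional rows prevent the resulting loss from being recovered elsewhere.

\begin{lemma}
\label{lem-amplify}
In time $(\kappa+q+N)^{O(q)}$ one can construct a packing system and an integer~$K$, at most the number of its elements, with the following properties.
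\begin{enumerate}
\item[(1)] For a Yes-instance, there is a set of $K$ elements under which no row has positive excess.
\item[(2)] For a No-instance, under every set of at least $K$ elements some row has excess at least~$q$.
\item[(3)] The incidence graph has a tree decomposition of height at most $4q$ with bags of size at most $2\kappa+8q+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the frame have $n_F$ elements and $P$ conflicts, and let $Q=n_F+Pq+1$. We construct systems $I_0,\dots,I_q$ with targets $K_0,\dots,K_q$. The system $I_0$ has no elements and one empty row of capacity zero, and $K_0=0$.

The system $I_j$ contains the elements and rows of a fresh frame. For each conflict~$e$ of this frame we do the following.
\begin{itemize}
\item Add $Q$ disjoint copies of $I_{j-1}$. Let $Z_e$ be the set of their elements.
\item Insert both elements of~$e$ into every row of these copies, and increase the capacity of each such row by one.
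\item Add the row $Z_e$ with capacity $QK_{j-1}$.
\end{itemize}
Finally, add the row $Z=\bigcup_eZ_e$ with capacity $PQK_{j-1}$, and set $K_j=K_F+PQK_{j-1}$. The output is $(I_q,K_q)$. Each step multiplies the size by a polynomial in $\kappa+q+N$, which gives the running time.

We prove by induction that $I_j$ satisfies (1) and (2) with $K_j$ in place of~$K$ and $j$ in place of~$q$. This is clear for $j=0$.

For~(1), combine the set from Lemma~\ref{lem-frame} with a solution in every copy. At most one element of each conflict is chosen, and the increased capacities allow for it.

For~(2), suppose that all excesses under~$S$ are at most $j-1$. We show that $|S|<K_j$, distinguishing two cases.

{\it Case 1: $S$ contains a conflict~$e$ of the new frame.} In each copy attached to~$e$, all rows of $I_{j-1}$, with their original elements and capacities, have excess at most $j-2$. By induction, $S$ has at most $K_{j-1}-1$ elements in each of these $Q$ copies. For every other conflict~$e'$ we have $|S\cap Z_{e'}|\leq QK_{j-1}+q$. Therefore
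\[|S|\leq n_F+PQK_{j-1}+Pq-Q<K_j.\]

{\it Case 2: $S$ contains no conflict of the new frame.} By Lemma~\ref{lem-frame} and the bound on the excess of~$Z$,
\[|S|\leq(K_F-q-1)+(PQK_{j-1}+q)<K_j.\]

It remains to prove~(3). The root bag for $I_j$ contains $Z$ and the $2\kappa+1$ rows of the frame. For each~$i$ it has a child that adds $A_i^0\cup A_i^1$. For each leaf belonging to~$i$, this child has a child that adds the leaf. These bags have size at most $2\kappa+4q+5$, and every conflict~$e$ lies in one of them. Below such a bag we attach a bag consisting of $Z$, $Z_e$, and the two elements of~$e$. Below the latter we attach the decompositions of the $Q$ copies, with these four vertices added to all their bags. From $j=1$ on, each further step increases the maximum bag size by at most four. Every step increases the height by at most four.
\end{proof}

\subsection{From Packing Systems to Elections}

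\begin{lemma}
\label{lem-election}
In time $(\kappa+q+N)^{O(q)}$ one can construct an election and integers $k$ and $d$ such that $\OPT\leq d$ for a Yes-instance and $\OPT\geq d+q$ for a No-instance. The election has treewidth at most $2\kappa+8q+1$ and treedepth at most $(2\kappa+8q+2)(4q+2)$.
\end{lemma}

\begin{proof}
Take the system from Lemma~\ref{lem-amplify}, with ground set~$X$. Let
\[k=|X|-K,\qquad D=|X|+2\max_r\cp(r),\qquad d=k+D.\]
Every element of~$X$ is a candidate. For each row~$r$, create a vote $v_r$ that approves~$r$ and $D+|r|-2\cp(r)$ new private candidates. One further vote $v^*$ approves~$X$ and $2k+D-|X|$ new private candidates. To decompose the incidence graph, add $v^*$ to all bags and attach a bag of size two for each private candidate.

Let $W$ be a $k$-committee, let $S=X\setminus W$, and let $z_r$ be the number of private candidates of $v_r$ in~$W$. The distance from~$W$ to $v_r$ is
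\[d+2\bigl(|r\cap S|-\cp(r)\bigr)-2z_r,\]
and the distance from~$W$ to $v^*$ is $d+2|W\setminus v^*|\geq d+2z_r$.

For a Yes-instance, the complement in~$X$ of the set from Lemma~\ref{lem-amplify}(1) thus has score at most~$d$. For a No-instance, $|S|\geq K$, so some row~$r$ has excess at least~$q$. The distances to $v_r$ and $v^*$ then sum to at least $2d+2q$.
\end{proof}

\begin{theorem}
\label{thm-lower}
Assuming ETH, there is a constant $\gamma>0$ such that the following holds for all fixed integers $\ell\geq0$ and $\omega\geq(\ell+1)/\gamma$. No algorithm for MAV has additive error~$\ell$ and running time $O(p^{\gamma\omega/(\ell+1)})$ on elections of treewidth at most~$\omega$ and treedepth at most~$\omega^2$.
\end{theorem}

\begin{proof}
Let $q=\ell+1$ and $\kappa=\lfloor\omega/4\rfloor$. We will choose $\gamma\leq1/18$. Then $\omega\geq18q$, and the election of Lemma~\ref{lem-election} meets both structural bounds.

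Take a 3-SAT formula with at most $M$ variables and at most $M$ clauses. We use the standard reduction to exact satisfiability~\cite{Schaefer}. For each variable introduce the equation $x+\bar x=1$. For each clause $x\vee y\vee z$, where $x,y,z$ are literals, introduce four new variables and the equations
\[\bar x+u_1+u_2=1,\qquad y+u_2+u_3=1,\qquad \bar z+u_3+u_4=1.\]
These $O(M)$ equations have a $0/1$ solution if and only if the formula is satisfiable.

Distribute the equations evenly among $\kappa$ groups. Replace each group by the sum of its equations with multipliers $1,4,16,\dots$. Every original left-hand side is at most three, so there are no carries and the solutions are unchanged. The result is a VSS instance of dimension~$\kappa$ with $N=O(M)\cdot 2^{O(M/\kappa)}$.

Since $q$ and $\omega$ are fixed, there is an absolute constant~$c_0$ such that $O(2^{c_0qM/\omega})$ bounds the size~$p$ of the election from Lemma~\ref{lem-election}, the time to build it, and the time to evaluate a committee. A committee of score at most $\OPT+\ell$ has score below $d+q$ exactly when the formula is satisfiable. With $\gamma=\min\{1/18,\delta/c_0\}$, the supposed algorithm would solve 3-SAT in time
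\[O(2^{c_0qM/\omega}+2^{c_0\gamma M})=O(2^{\delta M}),\]
contrary to ETH.
\end{proof}

\begin{corollary}
\label{cor-fpt}
Assuming ETH, no algorithm for MAV with additive error $o(\omega)$ runs in time $f(\omega)p^{O(1)}$, or even in time $f(\td)p^{O(1)}$.
\end{corollary}

\begin{proof}
On elections of treewidth at most~$\omega$, such an algorithm has error at most an integer $\ell(\omega)=o(\omega)$. Fix $\omega$ so large that $\gamma\omega/(\ell(\omega)+1)$ exceeds both one and the exponent of~$p$. The factor~$f$ is bounded by a constant on the elections of Theorem~\ref{thm-lower}, a contradiction.
\end{proof}

VSS with unary numbers is W[1]-hard with respect to~$\kappa$~\cite{GKO}. For fixed~$q$, Lemma~\ref{lem-election} is a parameterized reduction from it, so a weaker assumption suffices for constant errors.

\begin{corollary}
\label{cor-w1}
Unless {\rm FPT $=$ W[1]}, no algorithm for MAV with constant additive error runs in time $f(\td)p^{O(1)}$.
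\end{corollary}

\section{Bounded Treedepth}
\label{sec-depth}
We now match the exponent of Theorem~\ref{thm-lower}. We first find a fractional committee that meets all demands without violation and is very close to an integral vector. We then round it. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem-shallow}
In time $f(\omega)p^{O(1)}$ one can compute a tree decomposition of the incidence graph with at most $p+1$ nodes, an empty root bag, bags of size at most $3\omega+5$, and height $h\leq2^{\td}$.
\end{lemma}

Fix this decomposition and an integer $d\in\{0,\dots,|C|\}$, and let
\[\mathcal P=\{x\in[0,1]^C: x(C)=k,\ x(v)\geq b_v\text{ for all }v\in V\}.\]
In this section the {\it rows} are the votes together with the set~$C$. We add the row~$C$ to every bag, so that bags have size at most $w=3\omega+6$. Proceeding from the root, we color all candidates and rows with colors from~$[w]$ so that the colors in each bag are distinct. A vector is {\it $\eta$-integral} if each coordinate is within~$\eta$ of $0$ or~$1$.

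\subsection{Nearly Integral Committees}
We need the barycentric spanners of Awerbuch and Kleinberg~\cite{AK}. Given linear optimization over a compact set $\Omega\subseteq\mathbb{R}^w$, one can find with $w^{O(1)}$ optimizations a basis $e_1,\dots,e_r\in\Omega$ of its linear span in which all points of~$\Omega$ have coordinates in $[-2,2]$.

\begin{lemma}
\label{lem-near}
Let $1/\eta\geq4$ be an integer. In time $f(w,h)\,\eta^{-O(w)}p^{O(1)}$ one can either find an $\eta$-integral point of~$\mathcal P$ or correctly report that $\mathcal P$ has no integral point.
\end{lemma}

\begin{proof}
We use a recursion that stores the counts at each bag approximately. The precision is adapted to the local linear program, so that every error can be repaired by mixing in a little of another fractional solution.

\medskip
\noindent{\bf Subproblems.}
For a node~$t$, let $A_t$ be the intersection of~$B_t$ with the parent bag, which is empty if $t$ is the root. Let $C_t$ and $V_t$ be the candidates and the rows whose top lies in the subtree of~$t$. Rows of~$V_t$ contain only candidates of $C_t\cup A_t$, and candidates of~$C_t$ occur only in rows of $V_t\cup A_t$.

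For a $0/1$ assignment~$\sigma$ to the candidates of~$A_t$, let $\mathcal P(t,\sigma)$ be the set of $x\in[0,1]^{C_t}$ that, together with~$\sigma$, satisfy the constraints of the rows in~$V_t$. Define $\varphi_t(x)\in\mathbb{R}^w$ to have the entry $x(v\cap C_t)$ at the color of each row $v\in A_t$, and zeros elsewhere.

A {\it box} is a set $R=\{z+\sum_i\alpha_iz_i:|\alpha_i|\leq1\}\subseteq\mathbb{R}^w$ with linearly independent~$z_i$. It defines the norm $\|\sum_i\alpha_iz_i\|_R=\max_i|\alpha_i|$ on their span. A single point counts as a box. Let $\lambda_t=\eta/(162w^2)^{\mathrm{depth}(t)}$.

Given $(t,\sigma,R)$, the recursion returns a list of $\lambda_t^{-O(w)}$ points of $\mathcal P(t,\sigma)\cap\varphi_t^{-1}(R)$ with the following property.
\begin{quote}
$(*)$ All listed points are $\lambda_t$-integral. For every integral point~$x$ of $\mathcal P(t,\sigma)\cap\varphi_t^{-1}(R)$, some listed~$y$ has $\|\varphi_t(y)-\varphi_t(x)\|_R\leq\lambda_t$.
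\end{quote}
The call at the root with $R=\{0\}$ proves the lemma.

We treat each $0/1$ extension~$\sigma'$ of~$\sigma$ to the candidates of~$B_t$ separately and take the union of the resulting lists. Let $s$ range over the children of~$t$, and put
\[\mathcal X=\prod_s\mathcal P(s,\sigma'|_{A_s}),\qquad \psi(x)=\sum_s\varphi_s(x_s).\]
If there are no children, $\mathcal X$ is a single point and $\psi=0$. We regard $x\in\mathcal X$ as a vector on~$C_t$ by using~$\sigma'$ on the missing coordinates. Let $\mathcal Y$ be the set of those $x\in\mathcal X$ that lie in $\mathcal P(t,\sigma)\cap\varphi_t^{-1}(R)$.

The vector $\psi(x)$ records the total contribution of the children to each row of~$B_t$. Hence, on~$\mathcal X$, the map $\varphi_t$ is an affine function of~$\psi$, and membership in the convex set~$\mathcal Y$ depends only on~$\psi$. If $\mathcal Y$ is empty, we discard~$\sigma'$. Otherwise we fix $o\in\mathcal Y$.

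\medskip
\noindent{\bf Step 1: choosing a norm.}
Let
\[\mathcal Z=\{\psi(u)-\psi(x'):u\in\mathcal X,\ x'\in\mathcal Y\},\qquad \Omega=\mathcal Z\cap(-\mathcal Z).\]
The set $\Omega$ is a symmetric polytope over which we can optimize by linear programming. Compute a barycentric spanner $e_1,\dots,e_r$, and let $\|\cdot\|$ be the largest absolute coordinate in this basis. By symmetry and convexity,
\begin{equation}
\label{eq-ball}
\|e\|\leq1\ \Longrightarrow\ e\in w\Omega.
\end{equation}

Let $x\in\mathcal Y$ and $\delta_s=\varphi_s(x_s)-\varphi_s(o_s)$. We claim that $\sum_{s\in J}\delta_s\in\Omega$ for every set~$J$ of children. Indeed, let $u\in\mathcal X$ agree with~$x$ on~$J$ and with~$o$ elsewhere, and let $u'\in\mathcal X$ be chosen the other way around. The sum equals both $\psi(u)-\psi(o)$ and $-(\psi(u')-\psi(x))$.

For each coordinate, apply the claim to the children for which that coordinate of~$\delta_s$ is positive, and to those for which it is negative. This gives
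\begin{equation}
\label{eq-total}
\|\delta_s\|\leq2\quad\text{and}\quad\sum_s\|\delta_s\|\leq4w.
\end{equation}
The second bound does not depend on the number of children, which is the key point.

\medskip
\noindent{\bf Step 2: recursive calls.}
Let $\lambda=\lambda_t/(162w^2)$. A {\it scale} is a power of two in $(1/(2p),2]$. For each child~$s$ and each scale~$\rho$, recurse on~$s$ with the assignment $\sigma'|_{A_s}$ and the box $\{\varphi_s(o_s)+e:\|e\|\leq\rho\}$. An {\it option} for~$s$ is a scale together with a point of the corresponding list. Choosing one option $(\rho_s,y_s)$ for every child gives a $\lambda$-integral point $y\in\mathcal X$.

Suppose that $x\in\mathcal Y$ is integral, and let $\rho_s$ be the least scale that is at least $\|\delta_s\|$. There are at most~$p$ children, so~\eqref{eq-total} gives $\sum_s\rho_s\leq8w+1\leq9w$. By $(*)$ for the children, there is a choice~$y$ with these scales and
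\begin{equation}
\label{eq-choice}
\|\psi(y)-\psi(x)\|\leq\lambda\sum_s\rho_s\leq9w\lambda.
\end{equation}

\medskip
\noindent{\bf Step 3: trimming.}
We reduce the number of choices by multiplicative rounding, in the manner of~\cite{Lampis}. The {\it signature} of an option $(\rho,y_s)$ is $(\rho,2\rho+\alpha_1,\dots,2\rho+\alpha_r)$, where the $\alpha_i$ are the coordinates of $\varphi_s(y_s)-\varphi_s(o_s)$. Its entries lie in $[\rho,3\rho]$. The signature of a choice for a set of children is the sum of the signatures of its options. For a nonempty set, all entries lie between $1/(2p)$ and~$6p$.

Combine the children along a balanced binary tree in at most $H=\lceil\log_2p\rceil$ rounds. After each combination, retain one choice from each occupied cell of the geometric grid of ratio $1+\lambda/(2H)$ on signatures. We retain $((\log_2 2p)/\lambda)^{O(w)}$ choices. Every choice is represented by a retained one whose signature agrees with its own, entry by entry, up to a factor $(1+\lambda/(2H))^H\leq1+\lambda$.

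Let $\bar y$ represent the choice~$y$ from~\eqref{eq-choice}. The signature of~$y$ has first entry at most~$9w$ and other entries at most~$27w$. Therefore $\|\psi(\bar y)-\psi(y)\|\leq(27+2\cdot9)w\lambda$. Put $\mu=54w^2\lambda=\lambda_t/3$. By~\eqref{eq-ball} and~\eqref{eq-choice},
\[\psi(x)-\psi(\bar y)\in\mu\Omega.\]

\medskip
\noindent{\bf Step 4: repair.}
By the definition of~$\Omega$, there are $u\in\mathcal X$ and $x'\in\mathcal Y$ with $\psi(x)-\psi(\bar y)=\mu(\psi(u)-\psi(x'))$. The point $y'=(\bar y+\mu u)/(1+\mu)$ belongs to~$\mathcal X$, and
\[\psi(y')=\psi\Bigl(\frac{x+\mu x'}{1+\mu}\Bigr).\]
It follows that $y'\in\mathcal Y$ and $\|\varphi_t(y')-\varphi_t(x)\|_R\leq2\mu$. Moreover, in every coordinate $y'$ is within $\lambda+\mu\leq\lambda_t$ of the integral vector nearest to~$\bar y$.

The algorithm cuts~$R$ into at most $\lceil2/\mu\rceil^w$ boxes of $\|\cdot\|_R$-diameter at most~$\mu$. For each of these boxes and each retained~$\bar y$, it solves a linear program. The program asks for a point of~$\mathcal Y$ that $\varphi_t$ maps into the box and that is within~$\lambda_t$ of the integral vector nearest to~$\bar y$. For each box, one solution is listed if any is found. The point~$y'$ shows that some listed point has its image within $3\mu=\lambda_t$ of $\varphi_t(x)$. This proves~$(*)$.

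\medskip
\noindent{\bf Running time.}
Each node is called at most $(2^w(\log_2p+3))^h$ times. A call performs $((\log_2 2p)/\lambda)^{O(w)}p^{O(1)}$ arithmetic operations and linear optimizations, where $\lambda\geq\eta/(162w^2)^{h+1}$. Powers of $\log p$ are absorbed by the inequality $(\log_2 2p)^a\leq f(a)\,p$.

We always take basic solutions of the linear programs. In those that determine $o$ and the~$e_i$, only $O(w)$ constraints involve the numbers describing~$R$, and all other entries have $O(\log p)$ bits. By Cramer's rule, the encoding length of a child's box is at most $w^{O(1)}$ times that of~$R$, plus $p^{O(1)}$. All boxes thus have $w^{O(h)}p^{O(1)}$ bits. The programs of Step~4 depend on~$\bar y$ only through an integral vector, so the lists cause no further growth.
\end{proof}

\subsection{Rounding}
\label{sec-round}
We use three known results.
\begin{enumerate}
\item[(a)] Every $0/1$ matrix with at most~$w$ ones per column has discrepancy less than $3\sqrt{2\pi w}$~\cite[Corollary~1.2]{GFL}.
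\item[(b)] If all column submatrices of a matrix~$A$ have discrepancy at most~$\Delta$, then every vector~$y$ with entries in $[0,1]$ has a $0/1$ rounding~$x$ that keeps its integral entries and satisfies $\|A(x-y)\|_\infty\leq\Delta$~\cite{LSV}.
\item[(c)] Integer programs $\{Ax=b,\ l\leq x\leq u\}$ with a $0/1$ matrix~$A$ are FPT in the treedepth of the graph that joins two equations when they share a variable~\cite{KLO}; see also~\cite[Theorem~3]{KPW}.
\end{enumerate}

\begin{lemma}
\label{lem-round}
Let $j\geq1$ be an integer, let $\Delta=\lceil8\sqrt w\rceil$, and let $\eta\leq w^{-2}(2^{w+1}p)^{-1/j}$. From an $\eta$-integral point $y\in\mathcal P$ one can compute, in FPT time with respect to $w+h$, a $k$-committee~$W$ with $|v\cap W|\geq b_v-j-2\Delta-2$ for all $v\in V$.
\end{lemma}

\begin{proof}
Split each row~$v$ into $v^{\uparrow}=v\cap B_{\tp(v)}$ and $v^{\downarrow}=v\setminus v^{\uparrow}$. The set $v^{\uparrow}$ has at most~$w$ candidates, all of different colors, and $C^{\downarrow}=C$. If $c\in v^{\downarrow}$, then $\tp(v)$ is a proper ancestor of $\tp(c)$, and so $v\in B_{\tp(c)}$. Thus each candidate lies in at most~$w$ of the sets~$v^{\downarrow}$.

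We first make all but fewer than~$j$ coordinates of each $v^{\uparrow}$ integral. Let $\hat y$ be the integral vector nearest to~$y$, and let $\theta=w^{-2}$. Write $y_c=\hat y_c\pm\theta\xi_c$ with $0\leq\xi_c\leq\eta/\theta$, using the plus sign exactly when $\hat y_c=0$. We will change~$\xi$ within $[0,1]^C$, with $y$ following by this formula. Define
\[\Psi(\xi)=\sum_{v\in V}\ \sum_{J\subseteq v^{\uparrow},\,|J|=j}\ \prod_{c\in J}\xi_c.\]
Initially $\Psi\leq p\,2^w(\eta/\theta)^j\leq1/2$.

Round~$\xi$ one color at a time by the method of Beck and Fiala~\cite{BF}. Call a row~$v$ {\it large} if $v^{\downarrow}$ contains more than~$w$ fractional coordinates of~$\xi$ of the current color. While such coordinates exist, they outnumber the large rows. Hence some nonzero direction supported on them preserves $y(v^{\downarrow})$ for all large rows. The function~$\Psi$ is affine in the coordinates of one color. We can therefore move in this direction or its opposite, without increasing~$\Psi$, until another coordinate of~$\xi$ becomes integral.

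A sum $y(v^{\downarrow})$ changes only after the row has ceased to be large. It changes by at most $w\theta$ per color, and by at most one in total. At the end $\xi$ is integral and $\Psi<1$, so $\Psi=0$. The resulting vector~$y'$ thus differs from~$\hat y$ in fewer than~$j$ coordinates of each~$v^{\uparrow}$.

By (a) and~(b), there is a $0/1$ vector~$x$ that keeps the integral entries of~$y'$ and satisfies $|x(v^{\downarrow})-y'(v^{\downarrow})|\leq\Delta$ for all rows. Express these conditions as an integer program with one equation and one bounded slack variable per row. Two equations that share a variable~$c$ belong to rows of $B_{\tp(c)}$, whose tops lie on a common path from the root. The graph in~(c) therefore has treedepth at most $w(h+1)$, and we can find~$x$.

For every vote~$v$ we have
\[x(v^{\uparrow})\geq\hat y(v^{\uparrow})-(j-1)\geq y(v^{\uparrow})-j
\quad\text{and}\quad x(v^{\downarrow})\geq y(v^{\downarrow})-\Delta-1,\]
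where $y$ is the original point and we used $w\eta\leq1$. Also, $|x(C)-k|\leq\Delta+1$. Adding or removing at most $\Delta+1$ candidates gives~$W$.
\end{proof}

\begin{theorem}
\label{thm-depth}
There is an algorithm that, given an election, a committee size, and an integer $j\geq1$, returns a committee of score at most $\OPT+2j+O(\sqrt\omega)$ in time $f(\td)\,p^{O(1+\omega/j)}$. The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $1/\eta=w^2\lceil(2^{w+1}p)^{1/j}\rceil$. Run Lemma~\ref{lem-near} for $d=0,1,2,\dots$ until it returns a point, which happens at some $d\leq\OPT$. By Lemma~\ref{lem-round} and~\eqref{eq-demand}, we obtain a committee of score at most $d+2j+4\Delta+4$. Finally, $\eta^{-O(w)}\leq f(w)\,p^{O(w/j)}$, and $w$ and~$h$ are bounded in terms of~$\td$.
\end{proof}

Taking $j=\lfloor\ell/4\rfloor$ and comparing with Theorem~\ref{thm-lower} determines the trade-off.

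\begin{corollary}
\label{cor-tight}
There is a constant~$c$ such that, for $\ell\geq c\sqrt\omega$, additive error~$\ell$ is achievable in time $f(\td)\,p^{O(1+\omega/\ell)}$. Assuming ETH, for integers $\ell$ with $c\sqrt\omega\leq\ell\leq\gamma\omega-1$, the best exponent of~$p$ on elections of treewidth at most~$\omega$ and treedepth at most~$\omega^2$ is $\Theta(\omega/\ell)$.
\end{corollary}

\section{Conclusion}
\label{sec-conclusion}
Under ETH, treewidth alone guarantees an additive error of order~$\omega$ for MAV in FPT time, and no smaller order. For bounded treedepth we also determined, up to a constant factor in the exponent, the cost of errors between suitable multiples of $\sqrt\omega$ and~$\omega$.

Two gaps remain. In Lemma~\ref{lem-near}, each level of the decomposition costs a factor $w^{O(1)}$ in precision, which is why we bound the treedepth. The term $\sqrt\omega$ enters only in the final rounding.

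\begin{openquestion}
For every fixed $\varepsilon>0$, is additive error $\varepsilon\omega$ achievable in time $f(\omega)p^{O(1)}$, with no bound on the treedepth?
\end{openquestion}

\begin{openquestion}
For bounded treedepth, is the exponent $O(\omega/\ell)$ also achievable when $1\leq\ell<c\sqrt\omega$?
\end{openquestion}

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem-shallow}]
We adapt the usual separator-based construction~\cite{book}. Let $G$ be the incidence graph. Compute an optimal tree decomposition of~$G$~\cite{Bod} and a depth-first search forest. Start with an empty root bag, and give it one child for each component of~$G$.

Each non-root node is built for a connected set~$U$ with $|N(U)|\leq2\omega+3$. Let $u$ be the vertex of~$U$ that is highest in the search forest; it is an ancestor of all of~$U$. Choose a bag~$\Sigma$ of the optimal decomposition such that each component of $G-\Sigma$ contains at most half of $N(U)\cup\{u\}$. The new bag is
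\[B=N(U)\cup\{u\}\cup(\Sigma\cap U),\]
and it has at most $3\omega+5$ vertices. Recurse on every component~$U'$ of $G[U\setminus B]$.

We have $N(U')\subseteq B$, so the construction yields a tree decomposition. A neighbor of~$U'$ outside~$\Sigma$ belongs to $N(U)\cup\{u\}$ and lies in the same component of $G-\Sigma$ as~$U'$. Hence $|N(U')|\leq(\omega+1)+(\omega+2)$, as required.

Different nodes use different vertices~$u$, so there are at most $p+1$ nodes. The vertex used by a child is strictly deeper in the search forest than the one used by its parent. The height is therefore at most the number of vertices on a longest path, which is less than $2^{\td}$.
\end{proof}

\end{document}
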